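\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\def\R{\mathbb R}
\def\C{\mathbb C}
\def\HH{\mathcal H}
\def\eps{\varepsilon}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\newcommand{\Id}{\mathrm{Id}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Predefined-Time Stability under a Sharp Condition and Optimal Discretization for Generalized Inverse Mixed Variational Inequality Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the generalized inverse mixed variational inequality problem (GIMVIP) governed by a $\mu$-strongly monotone couple $(F,h)$ of Lipschitz mappings. Tran's predefined-time stability theorem for this problem requires $h$ to be close to the identity and $F$ to be cocoercive and close to $h$. We construct a dynamical system that needs none of these conditions. It uses only values of $F$, $h$ and a proximal operator. In any real Hilbert space it reaches the solution within a prescribed time, provided that the hypomonotonicity constants satisfy $\sigma_F\sigma_h<\mu$. This holds automatically if one of the two mappings is monotone.

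An explicit discretization attains relative accuracy $\eps\le 1/\kappa$ with $O(\kappa^{3/2}\ln(1/\eps))$ evaluations if both mappings are monotone, and with $O(\kappa^{3}\ln(1/\eps))$ evaluations if one of them is. Here $\kappa$ is the condition number of the couple. We prove matching lower bounds for all deterministic methods in high dimension. We also show that no dimension-free bound exists when $\sigma_F\sigma_h=\mu$.
\end{abstract}

\section{Introduction}

Let $\HH\neq\{0\}$ be a real Hilbert space, for instance $\R^d$. Let $\Omega\subset\HH$ be nonempty, closed and convex, and let $g:\Omega\to\R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. For mappings $F,h:\HH\to\HH$, the \emph{generalized inverse mixed variational inequality problem} (GIMVIP) asks for $\bar w\in\HH$ with
\begin{equation}\label{P}
F(\bar w)\in\Omega\quad\text{and}\quad \langle h(\bar w),v-F(\bar w)\rangle+g(v)-g(F(\bar w))\ge0\quad\forall v\in\Omega .
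\end{equation}
The choices $F=\Id$, $h=\Id$ and $g=0$ give mixed, inverse mixed and general variational inequalities, respectively. For any $\gamma>0$, the solutions of \eqref{P} are the zeros of the residual
\begin{equation}\label{Xi}
\Xi(w):=F(w)-\prox^{\gamma g}_\Omega\big(F(w)-\gamma h(w)\big).
\end{equation}

Suppose that $h$ is $\alpha$-Lipschitz, $F$ is $\beta$-Lipschitz, and $(F,h)$ is a $\mu$-strongly monotone couple. In $\R^d$ with $g=0$, this already gives a unique solution \cite[Theorem 2.1]{AHM}; see also \cite{PY}. Computing the solution is harder, because $\Xi$ need not be monotone. The implicit method of He \cite{He} and the warped resolvent methods for monotone pairs \cite{LDT} deal with this by solving a nonlinear equation or inclusion at each step.

Explicit dynamical systems avoid such subproblems, at the price of further hypotheses; see \cite{XW,Jit}. Anh, Hai and Manh \cite[Theorem 3.3]{AHM} obtained exponential convergence for $g=0$ when $h$ is linear, self-adjoint and strongly monotone. Tran \cite{T1} studied finite-time, fixed-time and predefined-time stability, in the sense of \cite{BB,Pol,ST}, by means of state-dependent gains of the kind used in \cite{Garg}. The main result \cite[Theorem 15]{T1} concerns a system $\dot w=-\tau(w)\Xi(w)$. Its Assumption (A) asks, in addition, that $h$ be $\lambda$-strongly monotone, that $F$ be $\rho$-cocoercive with $\beta=1/\rho$, and that
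\begin{equation}\label{small}
\Lambda+\sqrt{1-2\lambda+\alpha^2}<1,\qquad \Lambda<\rho,\qquad\text{where }\Lambda:=\sqrt{\alpha^2+\beta^2-2\mu}.
\end{equation}
These smallness conditions force the residual to be strongly monotone (Remark~\ref{rA}).

Exponentially convergent systems of second and third order followed in \cite{T2,T3}. Recently, \cite{T4} established predefined-time stability of a rescaled heavy-ball system for inverse quasi-variational inequalities. The hypotheses of \cite{T2} and \cite{T4} again make the residual strongly monotone at the solution. The paper \cite{T4} also reports fixed-time systems of contraction type for GIMVIPs, due to Tran, Le and Vuong, which we know only through that account.

Some restriction of this kind is unavoidable for first-order and heavy-ball systems driven by $\Xi$. In Section~\ref{sex} we give a problem in $\R^4$ on which the system of \cite{T1} fails for every choice of parameters, although $F$, $h$ and $(F,h)$ are all strongly monotone.

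We therefore introduce a different system, whose damping is generated by $F+\gamma h$. Our main result, Theorem~\ref{main}, gives predefined-time stability with an explicit gain. It replaces \eqref{small}, the cocoercivity of $F$ and the monotonicity of $h$ by the single condition $\sigma_F\sigma_h<\mu$ on the hypomonotonicity constants.

A continuous system can be made arbitrarily fast by rescaling time, so we measure efficiency by the number of evaluations of $(F,h)$ after discretization. Put $\kappa:=\alpha\beta/\mu$. For large $\kappa$ and relative accuracy $\eps\le1/\kappa$, the results are as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Hypothesis & System \eqref{PT} & Optimal dimension-free cost\\
\midrule
$F$ and $h$ monotone & predefined-time stable & $\Theta(\kappa^{3/2}\ln(1/\eps))$\\
$F$ or $h$ monotone & predefined-time stable & $\Theta(\kappa^{3}\ln(1/\eps))$\\
$\sigma_F\sigma_h<\mu$ & predefined-time stable & finite\\
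$\sigma_F\sigma_h=\mu$ & may be unstable & infinite\\
\bottomrule
\end{tabular}
\end{center}
Our discretization attains the upper bounds, and the lower bounds hold for all deterministic methods. For comparison, a classical variational inequality costs $O(\kappa\ln(1/\eps))$ evaluations \cite{Tseng}. To our knowledge, the threshold $\sigma_F\sigma_h=\mu$ and the exponents $3/2$ and $3$ are new.

Several ingredients come from earlier work. Inequality \eqref{he} below, and the idea of measuring progress through $F+\gamma h$, go back to He \cite{He}. Our system is modelled on first-order formulations of Hessian-driven damping \cite{AABR}. With scalar damping, our Lyapunov function becomes the heavy-ball one used in \cite{T4}, and the gain has the form used in \cite{T1}. The lower bounds use the resisting-oracle technique \cite{NY} and, as in \cite{Nes}, a solution with geometrically decaying coordinates.

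Section~\ref{spre} sets up the nominal system and its Lyapunov inequality. Sections~\ref{sfin} and~\ref{sfix} treat finite-time and predefined-time stability. Section~\ref{sdis} contains the discretization and the lower bounds. Section~\ref{sex} presents the example, and Section~\ref{scon} concludes.

\section{Preliminaries}\label{spre}

\subsection{Notions and auxiliary results}

\begin{definition}
The pair $(F,h)$ is a \emph{$\mu$-strongly monotone couple} if
\[
\langle F(w)-F(v),h(w)-h(v)\rangle\ge\mu\|w-v\|^2\quad\forall w,v\in\HH .
\]
The mapping $F$ is \emph{$\mu$-strongly monotone} if this holds with $h=\Id$. It is \emph{$\sigma$-hypomonotone}, where $\sigma\ge0$, if
\[
\langle F(w)-F(v),w-v\rangle\ge-\sigma\|w-v\|^2\quad\forall w,v\in\HH,
\]
and \emph{monotone} if one can take $\sigma=0$. It is \emph{$\rho$-cocoercive} if $\langle F(w)-F(v),w-v\rangle\ge\rho\|F(w)-F(v)\|^2$ for all $w,v$.
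\end{definition}

Every $\beta$-Lipschitz mapping is $\beta$-hypomonotone. We write $\prox_\Omega^{\gamma g}(w)$ for the minimizer of $\gamma g(v)+\frac12\|v-w\|^2$ over $v\in\Omega$. The following facts are standard.

\begin{lemma}[see \cite{BC}]\label{std}
Let $\gamma>0$ and $J=\prox^{\gamma g}_\Omega$.
\begin{enumerate}
\item[(i)] $p=J(w)$ if and only if $p\in\Omega$ and $\langle p-w,v-p\rangle+\gamma g(v)-\gamma g(p)\ge0$ for all $v\in\Omega$.
\item[(ii)] $\|J(w)-J(v)\|^2\le\langle J(w)-J(v),w-v\rangle$ for all $w,v\in\HH$.
\item[(iii)] A strongly monotone Lipschitz mapping $\HH\to\HH$ is a bijection with Lipschitz inverse.
\end{enumerate}
\end{lemma}

By part (i), $\bar w$ solves \eqref{P} if and only if $\Xi(\bar w)=0$.

\subsection{Equilibrium points and stability}

Consider an equation $\dot X=\Phi(X)$ in a Hilbert space, where $\Phi(\bar X)=0$ and $\Phi$ is locally Lipschitz away from $\bar X$. A \emph{trajectory} is a continuous curve on $[0,\infty)$ that is $C^1$ and satisfies the equation at all times when $X(t)\ne\bar X$. If $\Phi$ is continuous at $\bar X$, trajectories are classical solutions.

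\begin{definition}
The equilibrium $\bar X$ is \emph{globally finite-time stable} if it is Lyapunov stable and every trajectory equals $\bar X$ from some finite time on. The first such time is the \emph{settling time} $T(X(0))$. The equilibrium is \emph{fixed-time stable} if moreover $\sup T<\infty$. It is \emph{predefined-time stable} with time $T_d$ if $\sup T\le T_d$, where $T_d$ is a parameter of the system chosen by the user.
\end{definition}

\subsection{A nominal dynamical system}

We work under the following assumption.

\medskip
\noindent({\bf H})
\begin{enumerate}
\item[(i)] $h$ is $\alpha$-Lipschitz and $F$ is $\beta$-Lipschitz.
\item[(ii)] $(F,h)$ is a $\mu$-strongly monotone couple, with $\mu>0$.
\item[(iii)] $F$ is $\sigma_F$-hypomonotone, $h$ is $\sigma_h$-hypomonotone, and $\sigma_F\sigma_h<\mu$.
\end{enumerate}
Since $\inf_{\gamma>0}(\sigma_F+\gamma\sigma_h)/\sqrt\gamma=2\sqrt{\sigma_F\sigma_h}$, we can fix $\gamma>0$ and $\delta\in(0,1]$ with
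\begin{equation}\label{gd}
\sigma_F+\gamma\sigma_h\le2(1-\delta)\sqrt{\gamma\mu}.
\end{equation}
This $\gamma$ is used in \eqref{Xi}.

\medskip
\noindent{\bf Notation.} We put
\[
s:=\sqrt{\gamma\mu},\qquad m:=\delta s,\qquad L:=2(\beta+\gamma\alpha),\qquad \eta:=\frac{\delta m}{10},\qquad \nu:=\frac{m^3}{40L^2},
\]
and we define the damping operator
\[
K(w):=F(w)+\gamma h(w)+(2-\delta)s\,w .
\]
From $\mu\le\alpha\beta$ we get $2s\le\beta+\gamma\alpha$. Hence $m\le s\le L/4$.

\begin{remark}\label{rpar}
Condition (iii) holds whenever $F$ or $h$ is monotone. With $\kappa=\alpha\beta/\mu\ge1$, the following choices satisfy \eqref{gd}.
\begin{center}
\begin{tabular}{lcccc}
\toprule
 & $(\sigma_F,\sigma_h)$ & $\gamma$ & $\delta$ & $L/m$\\
\midrule
$F$ and $h$ monotone & $(0,0)$ & $\beta/\alpha$ & $1$ & $4\sqrt\kappa$\\
$F$ monotone & $(0,\alpha)$ & $\mu/\alpha^2$ & $1/2$ & $4(\kappa+1)$\\
$h$ monotone & $(\beta,0)$ & $\beta^2/\mu$ & $1/2$ & $4(\kappa+1)$\\
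\bottomrule
\end{tabular}
\end{center}
\end{remark}

\begin{remark}\label{rA}
Assumption (A) of \cite{T1} falls within the first row. Indeed, both mappings are then monotone. Since $\lambda\le\alpha$, condition \eqref{small} gives $\Lambda<1-|1-\lambda|\le\lambda\le\alpha$, and so $\mu>\beta^2/2>0$. Moreover, the residual used in \cite{T1} equals $h+(\Id-\prox_\Omega^{\gamma g})\circ(F-h)$. It is $(\lambda-\Lambda)$-strongly monotone, because $F-h$ is $\Lambda$-Lipschitz.

In \cite[Lemma 7]{T1} the modulus is given as $\rho-\Lambda$, by an argument that uses cocoercivity in place of strong monotonicity. That value needs correction: in \cite[Example 1]{T1} it is $13/12$, while the stated Lipschitz constant of the residual is $3/4$. We use no estimate from that lemma.
\end{remark}

The next lemma shows that $\Xi$, although not monotone in the variable $w$, is strongly monotone and cocoercive in the variable $K(w)$.

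\begin{lemma}\label{key}
Under {\rm({\bf H})}, the mappings $K$ and $\Xi$ are $L$-Lipschitz and $K$ is $m$-strongly monotone. For all $w,v\in\HH$,
\begin{equation}\label{keyineq}
\langle K(w)-K(v),\Xi(w)-\Xi(v)\rangle\ge\frac\delta2\Big(\|\Xi(w)-\Xi(v)\|^2+\frac{s^2}{L^2}\|K(w)-K(v)\|^2\Big).
\end{equation}
\end{lemma}

\begin{proof}
The Lipschitz constants of $K$ and $\Xi$ are at most $\beta+\gamma\alpha+2s\le L$ and $2\beta+\gamma\alpha\le L$. By \eqref{gd}, $K$ is strongly monotone with modulus $(2-\delta)s-2(1-\delta)s=m$.

Put $x=w-v$, $a=F(w)-F(v)$, $b=\gamma(h(w)-h(v))$ and $\xi=\Xi(w)-\Xi(v)$. The arguments of the proximal operator in $\Xi(w)$ and $\Xi(v)$ differ by $a-b$, and its values differ by $a-\xi$. Lemma~\ref{std}(ii) gives $\langle a-\xi,\xi-b\rangle\ge0$. Therefore
\begin{equation}\label{he}
\langle a+b,\xi\rangle\ge\|\xi\|^2+\langle a,b\rangle\ge\|\xi\|^2+s^2\|x\|^2 .
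\end{equation}
Add to this the inequality $(2-\delta)s\langle x,\xi\rangle\ge-(1-\frac\delta2)(\|\xi\|^2+s^2\|x\|^2)$. Then \eqref{keyineq} follows from $L\|x\|\ge\|K(w)-K(v)\|$.
\end{proof}

\begin{corollary}\label{exist}
Under {\rm({\bf H})}, problem \eqref{P} has exactly one solution $\bar w$.
\end{corollary}

\begin{proof}
By Lemma~\ref{std}(iii), $K$ has a Lipschitz inverse. By Lemma~\ref{key}, $\Xi\circ K^{-1}$ is Lipschitz and strongly monotone. Hence it has exactly one zero.
\end{proof}

For $X=(w,z)\in\HH^2$, the nominal system is
\begin{equation}\label{nom}
\dot X=\mathcal G(X),\qquad \mathcal G(w,z):=\big(z-K(w),\,-\eta\,\Xi(w)\big).
\end{equation}
For differentiable $K$ it reads $\ddot w+K'(w)\dot w+\eta\,\Xi(w)=0$, but the form \eqref{nom} involves no derivative or inverse of $F$ or $h$. Its only equilibrium is $\bar X=(\bar w,\bar z)$, where $\bar z:=K(\bar w)$. Writing $r=z-K(w)$, we define
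\[
E(X):=\big(\|z-\bar z\|^2+\|r\|^2\big)^{1/2},\qquad R(X):=\big(\|\Xi(w)\|^2+\|r\|^2\big)^{1/2}.
\]
The function $E$ will be our Lyapunov function. The function $R$ can be computed without knowing $\bar w$, and it will determine the gain.

\begin{lemma}\label{est}
Assume {\rm({\bf H})}, and put $c_1=\delta s^2/(3L^2)$ and $c_2=3/\delta$. For every $X=(w,z)$:
\begin{enumerate}
\item[(i)] $m\|w-\bar w\|\le\sqrt2\,E$ and $\|z-\bar z\|\le E\le2\|z-\bar z\|+L\|w-\bar w\|$;
\item[(ii)] $c_1E\le R\le c_2E$;
\item[(iii)] $\eta\langle z-\bar z+r,\Xi(w)\rangle\ge\nu E^2+\frac{\eta\delta}4\|\Xi(w)\|^2-\frac m2\|r\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p=K(w)-\bar z$ and $\xi=\Xi(w)$. Then $z-\bar z=p+r$, so
\begin{equation}\label{pE}
\|p\|^2\le2E^2,\qquad E^2\le2\|p\|^2+3\|r\|^2 .
\end{equation}

(i) This follows from \eqref{pE} and $m\|w-\bar w\|\le\|p\|\le L\|w-\bar w\|$.

(ii) Inequality \eqref{keyineq} with $v=\bar w$ gives $\|\xi\|\le\frac2\delta\|p\|$ and $\|p\|\le\frac{2L^2}{\delta s^2}\|\xi\|$. By \eqref{pE},
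\[
R^2\le\Big(1+\frac8{\delta^2}\Big)E^2\le c_2^2E^2,\qquad E^2\le\frac{8L^4}{\delta^2s^4}\|\xi\|^2+3\|r\|^2\le\frac{R^2}{c_1^2}.
\]

(iii) Use \eqref{keyineq}, the bound $2\langle r,\xi\rangle\ge-\frac\delta4\|\xi\|^2-\frac4\delta\|r\|^2$, and then \eqref{pE}:
\[
\langle p+2r,\xi\rangle\ge\frac\delta4\|\xi\|^2+\frac{\delta s^2}{4L^2}\big(E^2-3\|r\|^2\big)-\frac4\delta\|r\|^2
\ge\frac\delta4\|\xi\|^2+\frac{\delta s^2}{4L^2}E^2-\frac5\delta\|r\|^2 .
\]
Multiply by $\eta$, and note that $\eta\delta s^2/(4L^2)=\nu$ and $5\eta/\delta=m/2$.
\end{proof}

All our continuous systems are rescalings of \eqref{nom}, so we treat them together.

\begin{proposition}\label{flow}
Assume {\rm({\bf H})}, and let $\phi:(0,\infty)\to(0,\infty)$ be $C^1$. Consider
\[
\dot X=\phi(R(X))\,\mathcal G(X),
\]
with right-hand side $0$ at $\bar X$. From each initial point there is exactly one trajectory, and $\bar X$ is Lyapunov stable. Let $T\in[0,\infty]$ be the first time at which the trajectory meets $\bar X$. Then $X(t)=\bar X$ for $t\ge T$. On $[0,T)$, the function $t\mapsto E(X(t))$ is locally Lipschitz and
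\begin{equation}\label{lyap}
\dot E\le-\nu\,\phi(R)\,E\quad\text{almost everywhere.}
\end{equation}
\end{proposition}

\begin{proof}
The field is locally Lipschitz on $\HH^2\setminus\{\bar X\}$. Thus each $X(0)\ne\bar X$ has a unique maximal solution in this set, defined on an interval $[0,T)$.

The curve $t\mapsto K(w(t))$ is locally Lipschitz with values in a Hilbert space, so it is differentiable almost everywhere. Strong monotonicity of $K$, applied to difference quotients, gives $\langle\frac d{dt}K(w),\dot w\rangle\ge m\|\dot w\|^2$. Since $\dot w=\phi(R)r$, this means $\langle\frac d{dt}K(w),r\rangle\ge m\phi(R)\|r\|^2$. By Lemma~\ref{est}(iii),
\[
E\dot E=\langle z-\bar z+r,\dot z\rangle-\Big\langle\frac d{dt}K(w),r\Big\rangle\le-\phi(R)\Big(\nu E^2+\frac m2\|r\|^2\Big).
\]
This proves \eqref{lyap}.

Suppose that $T<\infty$ and that $E$ has a positive limit at $T$. By Lemma~\ref{est}(ii), $R$ stays in a compact subset of $(0,\infty)$. As $\|\mathcal G\|\le\max\{1,\eta\}R$, the velocity is bounded. So $X(t)$ converges to a point other than $\bar X$, which contradicts maximality. Hence $T<\infty$ implies $X(t)\to\bar X$, and we continue the solution by the constant $\bar X$.

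No trajectory can leave $\bar X$, because $E$ is continuous and decreases wherever it is positive. This gives uniqueness. Lyapunov stability follows from the monotonicity of $E$ and Lemma~\ref{est}(i).
\end{proof}

Taking $\phi\equiv1$ shows that the nominal system converges exponentially, with rate $\nu$.

\section{Finite-time stability analysis}\label{sfin}

For $\tau>0$ and $k>2$, consider the system
\begin{equation}\label{FT}
\dot X=\tau\,\frac{\mathcal G(X)}{R(X)^{p}},\qquad p:=\frac{k-2}{k-1}\in(0,1).
\end{equation}
Its right-hand side, extended by $0$ at $\bar X$, is continuous.

\begin{theorem}\label{fin}
Under {\rm({\bf H})}, $\bar X$ is a globally finite-time stable equilibrium of \eqref{FT}, and
\[
T(X(0))\le\frac{\big(c_2E(X(0))\big)^p}{\nu\tau p}.
\]
\end{theorem}

\begin{proof}
By Proposition~\ref{flow} and $R\le c_2E$, we have $\frac d{dt}E^p\le-\nu\tau p\,c_2^{-p}$ almost everywhere until $\bar X$ is reached. Integration gives the bound.
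\end{proof}

\section{Fixed-time and predefined-time stability analysis}\label{sfix}

To remove the dependence on the initial point, let $a_1,a_2>0$, $a_3\ge0$, $k_1\in(0,1)$, $k_2>1$ and $k_3\ge0$. Given $T_d,G_d>0$, consider
\begin{equation}\label{PT}
\begin{cases}
\dot w=\dfrac{G_d}{T_d}\,\tau(R)\,\big(z-F(w)-\gamma h(w)-(2-\delta)s\,w\big),\\[2ex]
\dot z=-\dfrac{G_d}{T_d}\,\tau(R)\,\eta\,\Xi(w),
\end{cases}
\end{equation}
where $R=R(w,z)$, $\tau(0):=0$, and
\[
\tau(R):=a_1R^{k_1-1}+a_2R^{k_2-1}+a_3R^{-k_3}\quad\text{for }R>0 .
\]
The right-hand side is continuous everywhere if $k_3<1$ or $a_3=0$. The following is our main result.

\begin{theorem}\label{main}
Assume {\rm({\bf H})}, and let $\bar w$ be the solution of \eqref{P}. Put $a_0=\min\{a_1,a_2\}$ and
\begin{equation}\label{G1}
G^*:=\frac{40L^2}{m^3}\left(\frac1{a_1(1-k_1)}+\frac1{a_2(k_2-1)}+\frac{2\ln(3L/m)}{a_0}\right).
\end{equation}
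Then \eqref{PT} has exactly one trajectory from each point of $\HH^2$. The equilibrium $(\bar w,K(\bar w))$ is fixed-time stable, with
\[
T(X(0))\le\frac{G^*}{G_d}\,T_d\qquad\forall X(0)\in\HH^2 .
\]
In particular, for $G_d=G^*$ it is predefined-time stable, and $w(t)=\bar w$ for all $t\ge T_d$.

If $k_3=0$ and $a_3>0$, the same conclusions hold with the smaller constant
\begin{equation}\label{G2}
G^*:=\frac{40L^2}{m^3}\left(\frac{\ln(1+a_3/a_1)}{a_3(1-k_1)}+\frac{\ln(1+a_3/a_2)}{a_3(k_2-1)}+\frac{2\ln(3L/m)}{a_0+a_3}\right).
\end{equation}
\end{theorem}

\begin{proof}
Proposition~\ref{flow} gives existence, uniqueness and Lyapunov stability. It remains to bound $T$. Set $b=0$ for \eqref{G1} and $b=a_3$ for \eqref{G2}, and define
\[
\omega(x):=b+\begin{cases}
a_1(c_2x)^{k_1-1},&0<x\le1/c_2,\\
a_0,&1/c_2<x<1/c_1,\\
a_2(c_1x)^{k_2-1},&x\ge1/c_1 .
\end{cases}
\]
Then $\tau(R)\ge\omega(E)$ away from $\bar X$. In the first and third cases this follows from Lemma~\ref{est}(ii). In the second case it holds because one of $R^{k_1-1}$ and $R^{k_2-1}$ is at least $1$.

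Let $W(x)=\int_0^x\frac{dy}{y\,\omega(y)}$. Substitute $u=(c_2y)^{1-k_1}$ on the first interval and $u=(c_1y)^{1-k_2}$ on the third. This gives
\[
W(\infty)=\frac1{1-k_1}\int_0^1\frac{du}{a_1+bu}+\frac{\ln(c_2/c_1)}{a_0+b}+\frac1{k_2-1}\int_0^1\frac{du}{a_2+bu}.
\]
Since $c_2/c_1=(3L/m)^2$, we have $W(\infty)=\nu G^*$.

The function $W$ is locally Lipschitz on $(0,\infty)$ and $C^1$ except at two points. By \eqref{lyap}, $E$ is strictly decreasing on $[0,T)$, so it takes each of these two values at most once. Hence, almost everywhere on $[0,T)$,
\[
\frac d{dt}W(E)=\frac{\dot E}{E\,\omega(E)}\le-\nu\frac{G_d}{T_d}.
\]
As $0\le W\le\nu G^*$, integration yields $T\le G^*T_d/G_d$.
\end{proof}

\begin{remark}
If a solution $\bar w$ is known to exist, the proofs of Theorems~\ref{fin}, \ref{main} and~\ref{disc} use ({\bf H})(ii) only for the pairs $(w,\bar w)$. Strong monotonicity of the couple at the solution is then enough.
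\end{remark}

\begin{remark}
The strict inequality in ({\bf H})(iii) is needed. Take $\HH=\Omega=\R$, $g=0$, $F(w)=-\sigma_Fw$ and $h(w)=-\sigma_hw$, so that $\mu=\sigma_F\sigma_h>0$. Then $\Xi(w)=-\gamma\sigma_hw$. For any $\gamma,\eta>0$ and any $\delta$, system \eqref{nom} is linear with determinant $-\eta\gamma\sigma_h<0$. Its equilibrium is a saddle, and no rescaling of time makes it stable. Theorem~\ref{lower}(c) shows that the same threshold obstructs every deterministic method.
\end{remark}

\section{Discretization of the dynamical system}\label{sdis}

\subsection{An explicit scheme}

We apply an extragradient step \cite{Kor} to the first equation of \eqref{nom} and an Euler step to the second:
\begin{equation}\label{alg}
\begin{aligned}
y_n&=w_n+\theta_n\big(z_n-K(w_n)\big),\\
w_{n+1}&=w_n+\theta_n\big(z_n-K(y_n)\big),\\
z_{n+1}&=z_n-\theta_n\eta\,\Xi(w_{n+1}).
\end{aligned}
\end{equation}
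An iteration needs two new evaluations of $(F,h)$ and one proximal step. Write $X_n=(w_n,z_n)$. To discretize \eqref{PT} with time step $\Delta t$, one clips the gain, as in \cite{T4}, and takes $\theta_n=\min\{\Delta t\,G_d\,\tau(R(X_n))/T_d,\ 1/(2L)\}$. The admissible steps do not depend on the initial point or on the target accuracy.

\begin{theorem}\label{disc}
Assume {\rm({\bf H})} and $0\le\theta_n\le1/(2L)$. Then
\[
E(X_{n+1})^2\le(1-2\nu\theta_n)\,E(X_n)^2 .
\]
In particular, if $\theta_n\equiv1/(2L)$ and $z_0=K(w_0)$, then
\begin{equation}\label{rate}
\|w_n-\bar w\|\le\frac{\sqrt2L}m\exp\Big(-\frac{n\,m^3}{80L^3}\Big)\|w_0-\bar w\| .
\end{equation}
\end{theorem}

\begin{proof}
We may assume $\theta:=\theta_n>0$. Put $r=z_n-K(w_n)$, $\tilde r=z_n-K(y_n)$ and $r'=z_n-K(w_{n+1})$. We first show that the extragradient step contracts $r$; for merely monotone operators, the corresponding non-increase was proved in \cite{GLG}.

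Since $w_{n+1}-w_n=\theta\tilde r$ and $w_{n+1}-y_n=\theta(\tilde r-r)$, Lemma~\ref{key} gives
\[
\langle r-r',\tilde r\rangle\ge\theta m\|\tilde r\|^2,\qquad\|r'-\tilde r\|\le\tfrac12\|r-\tilde r\| .
\]
Using $2\theta m\le\frac14$, we obtain
\begin{align}
\|r'\|^2&=\|r\|^2+\|r'-\tilde r\|^2-\|r-\tilde r\|^2-2\langle r-r',\tilde r\rangle\notag\\
&\le\|r\|^2-2\theta m\big(\|r-\tilde r\|^2+\|\tilde r\|^2\big)\le(1-\theta m)\|r\|^2.\label{eg}
\end{align}

Now let $X'=(w_{n+1},z_n)$ and $\xi=\Xi(w_{n+1})$. The last line of \eqref{alg} subtracts $\theta\eta\xi$ from both $z_n-\bar z$ and $r'$. By Lemma~\ref{est}(iii) at $X'$, and because $\theta\eta\le\delta/4$,
\begin{align*}
E(X_{n+1})^2&=E(X')^2-2\theta\eta\langle z_n-\bar z+r',\xi\rangle+2\theta^2\eta^2\|\xi\|^2\\
&\le(1-2\nu\theta)\|z_n-\bar z\|^2+(1-2\nu\theta+\theta m)\|r'\|^2 .
\end{align*}
The first claim follows from \eqref{eg}, since
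\[
(1-2\nu\theta+\theta m)(1-\theta m)=1-2\nu\theta-\theta^2m(m-2\nu)\le1-2\nu\theta .
\]
If $z_0=K(w_0)$, then $E(X_0)\le L\|w_0-\bar w\|$, and Lemma~\ref{est}(i) yields \eqref{rate}.
\end{proof}

\subsection{Optimality of the scheme}

An \emph{$N$-query method} in $\R^d$ is any deterministic procedure of the following kind. It knows $\Omega$, $g$ and the constants $\alpha,\beta,\mu,\sigma_F,\sigma_h$. It evaluates $(F,h)$ at $N$ adaptively chosen points and returns a point $\hat w$. All other computations, including proximal steps, are free. We take $w_0=0$ as the reference initial point.

\begin{theorem}\label{lower}
There are absolute constants $C$ and $\kappa_0$ with the following property. Let $N\ge1$, $D>0$ and $\kappa\ge\kappa_0$. In each case below there is a dimension $d$ such that, for every $N$-query method in $\R^d$, some problem \eqref{P} has the stated properties. This problem has affine $F$ and $h$, satisfies {\rm({\bf H})(i)--(ii)}, and has $g=0$ and a unique solution $\bar w$, with $\|\bar w\|=D$.
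\begin{enumerate}
\item[(a)] $F$ is cocoercive, $h$ is strongly monotone, $\alpha\beta/\mu=\kappa$, and $\|\hat w-\bar w\|\ge De^{-CN/\kappa^{3/2}}$.
\item[(b)] A prescribed one of $F$, $h$ is monotone, $\alpha\beta/\mu=\kappa$, and $\|\hat w-\bar w\|\ge De^{-CN/\kappa^{3}}$.
\item[(c)] $F$ and $h$ are hypomonotone with prescribed constants $\sigma_F,\sigma_h>0$, $\mu=\sigma_F\sigma_h=\alpha\beta$, and $\|\hat w-\bar w\|\ge D$. Here one can take $d=2N+3$.
\end{enumerate}
\end{theorem}

The hard problems are built from functions of a cyclic shift. These functions contain high powers of the backward shift but only the first power of the forward shift. Each evaluation therefore advances by only one coordinate, while the coordinates of the solution decay very slowly.

\begin{lemma}\label{symb}
Let $0<\ell\le\frac12$. There exist an integer $M\ge1$, a number $q\in(e^{-5\ell^3},1)$, and real Laurent polynomials $\varphi,\chi$ with exponents in $[-M,1]$, such that for $|\zeta|=1$
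\begin{equation}\label{sy}
\re\varphi>\frac\ell{10},\qquad|\varphi|^2<3\re\varphi,\qquad|\chi|<3,\qquad\re(\varphi\bar\chi)>\frac\ell3 .
\end{equation}
Moreover, $\chi(\zeta)=(1-q\zeta)\,\pi(\zeta^{-1})$ for a real polynomial $\pi$ of degree at most $M$.
\end{lemma}

\begin{proof}
Let $t=(\zeta-1)/(\zeta+1)$. For real $a\ne0$, put
\[
P_a=\frac a{a+t}=\frac{a(\zeta+1)}{(1+a)\zeta-(1-a)} .
\]
Write $P=P_{\ell^2}$, $Q=P_\ell$ and $Z=P_{-1}=(1+\zeta)/2$, and define
\[
\varphi_0=1-Z+P,\qquad\varphi_1=\varphi_0+\frac\ell8,\qquad\chi_0=P+Q-2Z+\ell .
\]

\emph{Step 1: the pair $(\varphi_1,\chi_0)$ satisfies \eqref{sy}.} On the unit circle $t$ is purely imaginary; the point $\zeta=-1$ is covered by continuity. Hence
\[
\re P_a=|P_a|^2=\frac{a^2}{a^2+|t|^2},\qquad P_a\bar P_b=\frac{bP_a+a\bar P_b}{a+b}\quad(a+b\ne0).
\]
Let $x_1,x_2,x_3$ be the real parts of $P,Q,Z$. Then $0\le x_1\le x_2\le x_3\le1$, and
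\begin{gather*}
\re(P\bar Q)=x_1+\frac{\ell(x_2-x_1)}{1+\ell},\qquad
\re(P\bar Z)=x_1-\frac{\ell^2(x_3-x_1)}{1-\ell^2},\\
\re(Q\bar Z)=x_2-\frac{\ell(x_3-x_2)}{1-\ell}.
\end{gather*}
Expanding the product gives
\[
\re(\varphi_0\bar\chi_0)=\frac{3\ell^2(x_3-x_1)}{1-\ell^2}+\frac{\ell(x_3-x_2)}{1-\ell}+\frac{\ell(x_2-x_1)}{1+\ell}+\ell(1-x_3+x_1).
\]
The numbers $x_3-x_2$, $x_2-x_1$ and $1-x_3+x_1$ are nonnegative and sum to $1$. Thus $\re(\varphi_0\bar\chi_0)\ge\ell/(1+\ell)\ge2\ell/3$. Since $\re\chi_0\ge-2$, we get
\[
\re(\varphi_1\bar\chi_0)\ge\frac{2\ell}3-\frac\ell4>\frac\ell3 .
\]
Next, $\re\varphi_1=|1-Z|^2+|P|^2+\ell/8>\ell/10$. The Cauchy--Schwarz inequality then gives $|\varphi_1|^2\le(2+\ell/8)\re\varphi_1<3\re\varphi_1$. Finally, $|P_a-\frac12|=\frac12$, so $|\chi_0|\le2+\ell<3$.

\emph{Step 2: $\chi_0$ changes sign near $\zeta=1$.} Put $v=1/\zeta=(1-t)/(1+t)$. At $v=1$ we have $\chi_0=\ell>0$. At $t=2\ell^3\le\frac14$ we have $P=1/(1+2\ell)\le1-\ell$ and $Q<1<Z$, so $\chi_0<0$. The corresponding point $v_0\in(0,1)$ satisfies $\ln(1/v_0)\le2t/(1-t^2)<5\ell^3$.

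\emph{Step 3: truncation.} The functions $v\varphi_1$ and $v\chi_0$ are holomorphic in $v$ on a neighbourhood of the closed unit disc, with real Taylor coefficients. Let $v\varphi$ and $v\chi$ be their Taylor polynomials of degree $M+1$. For large $M$, uniform convergence preserves the strict inequalities \eqref{sy} and the signs at $v_0$ and $1$. So $v\chi=(v-q)\pi(v)$ for some $q\in(v_0,1)$. Dividing by $v$ gives the stated factorization.
\end{proof}

\begin{lemma}\label{resist}
Let $0<\ell\le\frac12$, $N\ge1$ and $D>0$. There is a dimension $d$ with the following property. Consider any deterministic procedure that makes $N$ queries $x\mapsto(Ax,B(x-\bar x))$ in $\R^d$ and returns $\hat x$. Then there exist matrices $A,B$ and a vector $\bar x$ with $\|\bar x\|=D$, such that for all $x$
\begin{equation}\label{AB}
\langle Ax,x\rangle\ge\max\Big\{\frac\ell{10}\|x\|^2,\frac13\|Ax\|^2\Big\},\qquad\|A\|,\|B\|\le3,\qquad\langle Ax,Bx\rangle\ge\frac\ell3\|x\|^2,
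\end{equation}
and $\|\hat x-\bar x\|\ge De^{-25\ell^3N}$.
\end{lemma}

\begin{proof}
Take $M,q,\varphi,\chi$ from Lemma~\ref{symb}, and let $d>(2N+3)(M+1)$. Index the standard basis of $\R^d$ modulo $d$, and let $Ue_i=e_{i+1}$. Put $A_0=\varphi(U)$ and $B_0=\chi(U)$. The matrix $U$ is unitarily diagonalizable over $\C$, with eigenvalues on the unit circle. Hence \eqref{sy} implies \eqref{AB} for $(A_0,B_0)$.

Let $x^\circ$ be the positive multiple of $\sum_{i=0}^{d-1}q^ie_i$ with norm $D$, and set
\[
H_j=\spn\{e_i:\ -(j+1)M\le i\le j\}.
\]
The vector $(\Id-qU)x^\circ$ is a multiple of $e_0$. Together with the form of $\varphi$ and $\chi$, this gives
\begin{equation}\label{chain}
B_0x^\circ\in H_0,\qquad A_0H_j\subset H_{j+1},\qquad B_0H_j\subset H_{j+1}.
\end{equation}
As $d\to\infty$, $\dist(x^\circ,H_{2N+1})$ tends to $Dq^{2N+2}$. Fix $d$ so large that this distance is at least $Dq^{2N+3}$, which is at least $De^{-25\ell^3N}$.

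For an orthogonal matrix $O$, call $(A,B,\bar x)=(OA_0O^\top,OB_0O^\top,Ox^\circ)$ the instance $O$. It satisfies \eqref{AB}. Denote the queries by $x_1,\dots,x_N$, and put $x_{N+1}=\hat x$. We claim that for each $j\le N+1$ there is an instance $O$ on which $x_1,\dots,x_j\in OH_{2j-1}$.

For $j=0$ there is nothing to prove. Suppose that $O$ works for some $j\le N$, and let $x_{j+1}$ be the next point produced on this instance. Since $e_{2j+1}\perp H_{2j}$, there is an orthogonal matrix $O'$ that agrees with $O$ on $H_{2j}$ and satisfies $x_{j+1}\in O'H_{2j+1}$. For $i\le j$ we have $O'^\top x_i=O^\top x_i\in H_{2j-1}$. By \eqref{chain}, the vectors $A_0O^\top x_i$ and $B_0(O^\top x_i-x^\circ)$ lie in $H_{2j}$. So the instances $O$ and $O'$ give the same first $j$ answers, and hence the same points $x_1,\dots,x_{j+1}$. This proves the claim.

For $j=N+1$ we obtain $\|\hat x-Ox^\circ\|\ge\dist(x^\circ,H_{2N+1})$.
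\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Take $\kappa_0=180000$ and $C=25\cdot45000^{3/2}$.

(a) Let $\ell=(45000/\kappa)^{1/2}\le\frac12$, and let $d$ be given by Lemma~\ref{resist} with $D/\sqrt2$ in place of $D$. For $(A,B,\bar x)$ satisfying \eqref{AB}, put $B_1=\frac\ell{150}B$, so that $\|B_1\|\le\ell/50$. For $w=(x,y)\in\R^{2d}$ write $u=x+y$, and define
\begin{equation}\label{lift}
F(w)=(Ax+u,\ u),\qquad h(w)=\big(B_1(x-\bar x)+u,\ u-Ax\big),\qquad\Omega=\R^d\times\{0\}.
\end{equation}
Problem \eqref{P} says that $F(w)\in\Omega$ and $h(w)\perp\Omega$. Since $B$ is injective, its only solution is $\bar w=(\bar x,-\bar x)$.

Let $h_0$ be the linear part of $h$. Direct expansion gives
\begin{equation}\label{ids}
\begin{aligned}
\langle F(w),w\rangle&=\langle Ax,x\rangle+\|u\|^2,\\
\langle h_0(w),w\rangle&=\|u-\tfrac12Ax\|^2+\langle Ax,x\rangle-\tfrac14\|Ax\|^2+\langle B_1x,x\rangle,\\
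\langle F(w),h_0(w)\rangle&=\langle Ax,B_1x\rangle+\langle u,B_1x\rangle+2\|u\|^2 .
\end{aligned}
\end{equation}
We now check the hypotheses, using \eqref{AB}.
\begin{itemize}
\item We have $\|F(w)\|^2\le\frac43\|Ax\|^2+5\|u\|^2\le5\langle F(w),w\rangle$. So $F$ is $\frac15$-cocoercive, and we can take $\beta=5$.
\item We have $\|h_0(w)\|\le\sqrt2\|u\|+4\|x\|\le6\|w\|$, so we can take $\alpha=6$.
\item The second form in \eqref{ids} is at least $\|u-\frac12Ax\|^2+(\frac\ell{40}-\frac\ell{50})\|x\|^2$. It is positive definite, so $h$ is strongly monotone.
\item Since $\|w\|^2\le3\|x\|^2+2\|u\|^2$, the third form is at least
\[
\frac{\ell^2}{450}\|x\|^2-\frac14\|B_1x\|^2+\|u\|^2\ge\frac{\ell^2}{500}\|x\|^2+\|u\|^2\ge\frac{\ell^2}{1500}\|w\|^2 .
\]
So we can take $\mu=\ell^2/1500$, which gives $\alpha\beta/\mu=\kappa$.
\end{itemize}

One evaluation of $(F,h)$ can be computed from one query of Lemma~\ref{resist}. An $N$-query method with output $\hat w=(x',y')$ thus defines a procedure with output $\hat x=(x'-y')/2$. Moreover,
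\[
\|\hat w-\bar w\|^2=\|x'-\bar x\|^2+\|y'+\bar x\|^2\ge2\|\hat x-\bar x\|^2 .
\]
Lemma~\ref{resist} gives an instance with $\|\hat w-\bar w\|\ge De^{-25\ell^3N}=De^{-CN/\kappa^{3/2}}$.

(b) Let $\ell=27/\kappa$. For monotone $F$, take $F(w)=Aw$, $h(w)=B(w-\bar x)$ and $\Omega=\R^d$. For monotone $h$, exchange $F$ and $h$ and take $\Omega=\{0\}$. In both cases $\bar w=\bar x$, $\alpha=\beta=3$ and $\mu=\ell/3$. Lemma~\ref{resist} gives the claim, because $25\cdot27^3\le C$.

(c) Repeat the induction in Lemma~\ref{resist} with $d=2N+3$, $A_0=B_0=U$, $x^\circ=De_{-1}$ and $H_j=\spn\{e_0,\dots,e_j\}$. Property \eqref{chain} holds, and $x^\circ\perp H_{2N+1}$. We obtain an orthogonal matrix $A=B$ and a vector $\bar x$ with $\|\hat x-\bar x\|\ge D$. Take $F(w)=\sigma_FAw$, $h(w)=\sigma_hA(w-\bar x)$ and $\Omega=\R^d$. Then $\beta=\sigma_F$, $\alpha=\sigma_h$, $\mu=\sigma_F\sigma_h$ and $\bar w=\bar x$.
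\end{proof}

\begin{corollary}\label{opt}
Let $\kappa\ge\kappa_0$ and $0<\eps\le1/\kappa$. Consider problems satisfying {\rm({\bf H})(i)--(ii)} with $\alpha\beta/\mu\le\kappa$. The least number of evaluations with which a deterministic method can guarantee $\|\hat w-\bar w\|\le\eps\|w_0-\bar w\|$ in every dimension is
\[
\Theta\big(\kappa^{3/2}\ln(1/\eps)\big)\ \text{ if $F$ and $h$ are monotone,}\qquad
\Theta\big(\kappa^{3}\ln(1/\eps)\big)\ \text{ if a given one of them is.}
\]
Scheme \eqref{alg} with $\theta_n\equiv1/(2L)$ and $z_0=K(w_0)$ attains both bounds.
\end{corollary}

\begin{proof}
By \eqref{rate}, it suffices to run $\lceil80(L/m)^3\ln(\sqrt2L/(m\eps))\rceil$ iterations. Remark~\ref{rpar} gives the values of $L/m$, and $\ln(L/m)=O(\ln(1/\eps))$. The lower bounds are Theorem~\ref{lower}(a) and (b).
\end{proof}

\begin{remark}
The distance $D$ in Theorem~\ref{lower} is arbitrary. On these classes, no deterministic explicit scheme can therefore reach a given absolute accuracy with a number of evaluations independent of both the initial distance and the dimension. The logarithmic dependence on the initial distance given by \eqref{rate} is the best possible discrete counterpart of Theorem~\ref{main}.
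\end{remark}

\section{An illustrative example}\label{sex}

The following exact computation shows why Theorem~\ref{main} requires a new system.

\begin{example}
Identify $\R^4$ with $\C^2$, and let $b=(-1+2i)/5$. For $w=(x,y)$ and $u=x+y$, set
\[
F(w)=\big((1+i)x+u,\ u\big),\qquad h(w)=\big(bx+u,\ u-(1+i)x\big),\qquad\Omega=\C\times\{0\},\qquad g=0 .
\]
This has the form \eqref{lift}, and $\bar w=0$. The identities \eqref{ids} give
\begin{gather*}
\langle F(w),w\rangle=|x|^2+|u|^2,\qquad
\langle h(w),w\rangle=\big|u-\tfrac{1+i}2x\big|^2+\tfrac3{10}|x|^2,\\
\langle F(w),h(w)\rangle\ge\tfrac3{20}|x|^2+|u|^2\ge\tfrac1{20}\|w\|^2 .
\end{gather*}
So $F$, $h$ and $(F,h)$ are strongly monotone, and $F$ is cocoercive. Every part of Assumption (A) of \cite{T1} other than \eqref{small} is satisfied.

For any $\gamma>0$, the residual is $\Xi(w)=(\gamma(bx+u),u)$. This map is complex linear, with trace $\gamma b+\gamma+1$ and determinant $\gamma b$. Since $1/b=-1-2i$, its eigenvalues satisfy
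\[
\re\Big(\frac1{\lambda_1}+\frac1{\lambda_2}\Big)=1-\frac{\gamma+1}\gamma=-\frac1\gamma<0 .
\]
Hence one of them, say $\lambda_1$, has negative real part. Its eigenline is invariant for $\dot w=-\tau(w)\Xi(w)$, whatever the scalar gain $\tau\ge0$. On that line,
\[
\frac d{dt}\|w\|^2=-2\tau(w)\re\lambda_1\,\|w\|^2\ge0 .
\]
The systems of \cite{T1} therefore have nonconvergent trajectories for all parameter values.

The heavy-ball system $\ddot w+a\dot w+c\,\Xi(w)=0$ with constants $a,c>0$ fails as well. The reciprocals of the roots of $\varrho^2+a\varrho+c\lambda_1$ sum to $-a/(c\lambda_1)$, which has positive real part. So one root has positive real part. Rescaling time, as in the first system of \cite{T4}, does not change the orbits.

In contrast, ({\bf H}) holds with $\alpha=\beta=4$, $\mu=1/20$ and $\sigma_F=\sigma_h=0$. With $\gamma=\delta=1$ and $G_d=G^*$, every trajectory of \eqref{PT} reaches the solution by time $T_d$.
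\end{example}

\section{Conclusion}\label{scon}

For a Lipschitz, strongly monotone couple, a system damped by $F+\gamma h$ solves the GIMVIP in predefined time whenever $\sigma_F\sigma_h<\mu$. This removes the smallness, cocoercivity and monotonicity hypotheses of \cite{T1}, and it holds in Hilbert spaces. The condition is sharp for deterministic methods with dimension-free guarantees. The discretized system has optimal complexity both when the two mappings are monotone and when only one is.

We have not determined the optimal dependence on the margin $\mu-\sigma_F\sigma_h$ as it tends to zero. Lower bounds for randomized methods and an extension to moving constraint sets also remain open.

\end{document}
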